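# When Two Ranks Are Enough: Identifying Consideration Probabilities for Plackett–Luce Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Plackett–Luce model with consideration, each of $n$ items is considered independently, and we observe the top $k$ of the considered items. Aoki-Sherwood et al. (2025) showed that for every $n$ and $k$ the consideration probabilities can fail to be identified, even with known utilities, and derived bounds on them instead. We determine exactly when this failure occurs. For $2\le k\le n-1$ and known utilities that are not all equal, every consideration probability is identified, with no assumption on the size of consideration sets. We classify all remaining cases with known utilities, and we prove a stability bound that gives polynomial sample complexity for fixed $k$. We then turn to unknown utilities. Utilities and consideration probabilities are jointly identified at almost every parameter value if and only if $2\le k\le n-1$ and $(n,k)\ne(3,2)$. For $k\ge4$, as long as no $n-1$ utilities coincide, we recover the utilities in closed form, even when consideration is arbitrarily correlated across items.

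## 1 INTRODUCTION

An item can be missing from someone's list of favorites for two reasons: they like it less than the items they listed, or it never came to mind. The difference matters to anyone who acts on such lists, since only the second problem can be fixed by a recommendation. Yet the set of items a person had in mind, their *consideration set*, is rarely recorded.

Aoki-Sherwood et al. (2025) formalized this question in a model called *Plackett–Luce with consideration* (PL+C). Each item $i$ is considered independently with probability $p_i$, and a top-$k$ ranking of the considered items is drawn from a Plackett–Luce model (Luce, 1959; Plackett, 1975). Their first theorem states that, for every $n$ and $k$, there are utilities for which distinct vectors $p$ give the same distribution over rankings. They therefore develop bounds. One kind compares the consideration odds of two items whose ranking frequencies disagree with their utilities. Another confines each $p_i$ to an interval, given the utilities and a lower bound on the expected size of the consideration set.

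Their non-identifiability theorem asserts that bad instances exist, and for $k<n$ its proof uses infinite utilities. It leaves open whether the bad instances are typical.

**The present work.** We show that they are exceptional as soon as two ranks are observed. Our first result lists every non-identified instance with known real utilities (Theorem 4.3). For $2\le k\le n-1$, identification can fail only if *all* utilities are equal. Even then, it fails only if $k=n-1$ or if $n-1$ items share a consideration probability. In every other case the sharp bound on $p_i$ is a single point, and nothing need be known about consideration set size. The idea is that the order of two ranked items carries information about the unranked ones: the stronger the unseen competition they both beat, the closer their order is to a coin flip. A quantitative version of the argument gives polynomial sample complexity for fixed $k$ (Theorem 4.4).

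Next, we drop the assumption that utilities are known. Aoki-Sherwood et al. recover the order of the utilities from rankings, and obtain their values from a second experiment with prescribed consideration sets. For $k\ge4$, we give an explicit formula for the values, valid under any law of consideration (Theorem 5.1). Finally, we find all pairs $(n,k)$ for which rankings alone identify almost every PL+C model (Theorem 5.2). Top-2 rankings of four or more items suffice, while top-2 rankings of three items do not.

## 2 RELATED WORK

The closest work is that of Aoki-Sherwood et al. (2025), whose model we use unchanged. It combines the latent choice sets of Manski (1977) with the independent consideration rule of Manzini and Mariotti (2014). We know of no earlier point identification result for PL+C.

For single choices, identification usually comes from variation in the environment. Manzini and Mariotti (2014) vary the menu and use a default option. Barseghyan et al. (2021) use variation in covariates. Abaluck and Adams-Prassl (2021) detect limited consideration through asymmetries in demand responses, and our use of the asymmetry between two rankings is similar in spirit. Dardanoni et al. (2020) work with a single menu, as we do, but recover the distribution of attention across people rather than a probability for each item. Our setting has one menu, no covariates, and no record of the people who considered too few items.

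PL+C can be viewed as a mixture of exponentially many Plackett–Luce models with shared utilities. Identifiability results for mixtures with a limited number of unrelated components (Zhao et al., 2016; Zhao and Xia, 2019) do not cover it.

We use several standard tools. These include the representation of Plackett–Luce rankings by independent exponential clocks (equivalently, Gumbel noise; Yellott, 1977) and the counting of sign changes (Karlin and Studden, 1966). Our argument for top-2 rankings borrows the classical observation that a doubly ruled surface spans at most three dimensions. The strategy of proving generic uniqueness by a local computation at one point is familiar from tensor decomposition (Chiantini and Ottaviani, 2012).

## 3 PRELIMINARIES

Let $\mathcal U=\{1,\dots,n\}$. Item $i$ has a utility $u_i\in\mathbb R$ and a consideration probability $p_i\in(0,1]$. We write $w_i=e^{u_i}$ for its *weight*, $w(S)=\sum_{i\in S}w_i$, and $q_i=(1-p_i)/p_i$.

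A random set $C$ contains each $i$ independently with probability $p_i$. If $|C|\ge k$, then $k$ items are drawn from $C$ without replacement, each with probability proportional to its weight. Let $Q(r)$ be the probability that $|C|\ge k$ and the resulting ranking is $r$. The observed distribution is
$$P(r)=Q(r)/z,\qquad z=\Pr(|C|\ge k).$$

Suppose $r$ ranks the set $T$, and let $s_\ell$ be the total weight of its last $\ell$ items. Given $C\supseteq T$, the probability of $r$ is $\psi_r(w(C\setminus T))$, where
$$\psi_r(Z)=\frac{\prod_{i\in T}w_i}{\prod_{\ell=1}^k(Z+s_\ell)}.\tag{1}$$
Writing $Z_T=w(C\setminus T)$, with $C$ unconditioned, we have
$$Q(r)=\Big(\prod_{i\in T}p_i\Big)\,\mathrm E\,\psi_r(Z_T).\tag{2}$$
Dividing by $\prod_{i\in\mathcal U}p_i$ shows that $P$ is also proportional to
$$F(r)=\sum_{C\supseteq T}\Big(\prod_{j\notin C}q_j\Big)\,\psi_r(w(C\setminus T)).\tag{3}$$

We say $p$ is *identified given $u$* if no other $p'\in(0,1]^n$ yields the same $P$ with utilities $u$. We say $(u,p)$ is *identified* if every $(u',p')$ yielding the same $P$ has $p'=p$ and has $u'-u$ constant. Throughout, primes refer to a second model.

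## 4 INFERENCE WITH KNOWN UTILITIES

### 4.1 Exact values can be recovered

We first isolate a statistic that depends only on the consideration of unranked items. All proofs are in Appendix A.

**Lemma 4.1.** *Let $k\ge2$, let $r$ be a ranking of $T$ that ends in $a,b$, and let $\tilde r$ be $r$ with these two items swapped. Define*
$$K(Z)=\frac1{(Z+w_a)\prod_{\ell=1}^k(Z+s_\ell)},\qquad \zeta=\frac{\mathrm E[Z_TK(Z_T)]}{\mathrm E[K(Z_T)]}.$$
*Then*
$$\frac{P(r)}{P(\tilde r)}=\frac{\zeta+w_a}{\zeta+w_b}.\tag{4}$$
*The quantity $\zeta$ does not depend on $p_i$ for $i\in T$, and it is strictly increasing in $p_j$ for each $j\notin T$.*

When $w_a\ne w_b$, the data thus reveal $\zeta$. This separates $p$ from $p'$ if they differ outside $T$ and all those differences have the same sign. The next lemma lets us choose $T$ so that the signs do agree.

**Lemma 4.2.** *Suppose $(u,p)$ and $(u,p')$ yield the same distribution, and $z\le z'$. Then fewer than $k$ items have $p_i>p_i'$.*

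These two lemmas settle the case of unequal utilities. Equal utilities require a separate argument, which completes the classification.

**Theorem 4.3.** *Let $1\le k\le n$, $u\in\mathbb R^n$ and $p\in(0,1]^n$. Then $p$ is identified given $u$ if and only if one of the following holds:*

1. *the utilities are not all equal, and $2\le k\le n-1$;*
2. *the utilities are all equal, $2\le k\le n-2$, and no $n-1$ items have the same consideration probability.*

For example, the study of U.S. states in Aoki-Sherwood et al. (2025) has $n=50$, $k=3$ and unequal utilities. Under the model used there, the population distribution of rankings determines all fifty consideration probabilities.

### 4.2 Polynomially many rankings suffice

Identification would be of little use if it rested on exponentially rare events, such as a very small consideration set. We show that it does not. Let $d$ denote total variation distance.

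**Theorem 4.4.** *There is an absolute constant $c$ such that the following holds. Let $2\le k\le n-1$, and suppose the weights lie in $[1,\kappa]$ with $\max_iw_i-\min_iw_i\ge\gamma$ for some $\gamma\in(0,1]$. Let $\beta\in(0,1]$ and $M=n\kappa/\beta$. Then, for all $p,p'\in[\beta,1]^n$,*
$$\max_i|p_i-p_i'|\le \frac{M^{ck}}{\gamma}\,d(P,P').$$
*Consequently, $M^{O(k)}\log(2/\delta)/(\gamma\eta)^2$ independent rankings suffice to estimate every $p_i$ to within $\eta$, with probability at least $1-\delta$.*

## 5 INFERENCE WITH UNKNOWN UTILITIES

### 5.1 Four ranks reveal the utilities

Equation (4) mixes the weights with the strength of the unseen competition. With four ranks we can swap two pairs and eliminate the latter.

Let $k\ge4$. Fix distinct items $a,b,c,d$ and an ordered list of $k-4$ other items. Write $[abcd]$ for the probability of the ranking formed by that list followed by $a,b,c,d$. Define
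$$D=[abcd]-[abdc]-[bacd]+[badc],$$
$$x=\frac{[abcd]+[abdc]-[bacd]-[badc]}{D},\qquad y=\frac{[abcd]-[abdc]+[bacd]-[badc]}{D}.$$
Define $\bar x,\bar y$ in the same way, with the pairs $(a,b)$ and $(c,d)$ exchanged.

**Theorem 5.1.** *Let $k\ge4$, and let $C$ have any distribution on sets of size at least $k$ under which every ranking has positive probability. If $w_a\ne w_b$ and $w_c\ne w_d$, then all denominators above and below are nonzero, and*
$$\frac{w_a-w_b}{w_a+w_b+w_c+w_d}=\frac{x+\bar y}{y\bar y-x\bar x}.\tag{5}$$
*If no $n-1$ items have the same utility, then the ranking distribution determines $u$ up to an additive constant. In particular, in a PL+C model with $4\le k\le n-1$, the pair $(u,p)$ is identified whenever no $n-1$ items have the same utility.*

### 5.2 Two ranks are generically enough

Call the PL+C model *generically identifiable* if the non-identified pairs $(u,p)$ form a set of Lebesgue measure zero. The competing pair $(u',p')$ is unrestricted, so this is a statement of global uniqueness.

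**Theorem 5.2.** *With unknown utilities, the PL+C model is generically identifiable if and only if $2\le k\le n-1$ and $(n,k)\ne(3,2)$.*

For $k=3$, the proof finds a linear system for the weights. For $k=2$, it uses the fact that $F$ moves along a straight line when a single $q_i$ varies. A second parametrization would supply a second family of lines, and we show that there is no room for one.

To see the exception at $(n,k)=(3,2)$, take
$$w=(2,3,4),\quad q=\big(\tfrac{26}{45},\tfrac{16}{35},\tfrac{19}{63}\big),\qquad\qquad w'=(3,5,7),\quad q'=\big(\tfrac7{80},\tfrac7{48},\tfrac{13}{120}\big).\tag{6}$$
Both models give the rankings $12,21,13,31,23,32$ probabilities proportional to $17,23,22,38,37,47$. The ambiguity persists on an open set of parameters.

## 6 DISCUSSION

With known utilities, we have characterized identification at every parameter value. With unknown utilities, we have characterized generic identification for every $n$ and $k$, but we have not described the exceptional sets completely. Equal utilities can be recognized from (4), and Theorem 4.3 then applies. So for $4\le k\le n-1$, the only unresolved parameters are those with exactly $n-1$ equal utilities. For $k\in\{2,3\}$, the exceptional set is not explicit.

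The polynomial in Theorem 4.4 is not optimized, and we do not claim that the estimator in its proof can be computed efficiently. On samples of moderate size, the bounds of Aoki-Sherwood et al. (2025) may remain the more practical tool. The optimal sample complexity, and an efficient estimator attaining it, are open.

## A DEFERRED PROOFS

### A.1 Identification with known utilities

**Proof of Lemma 4.1.** By (1), $\psi_r(Z)$ and $\psi_{\tilde r}(Z)$ equal $K(Z)\prod_{i\in T}w_i$ times $Z+w_a$ and $Z+w_b$, respectively. Together with (2), this gives (4). The law of $Z_T$ involves only the $p_j$ with $j\notin T$.

Put $s_0=w_a$, and let $\phi$ be the convolution of the $k+1$ functions $e^{-s_\ell t}\mathbf 1_{t\ge0}$, $0\le\ell\le k$. Then $K(Z)=\int_0^\infty\phi(t)e^{-Zt}dt$. The function $\phi$ is positive and smooth on $(0,\infty)$, it vanishes at $0$, and both it and its derivative $\dot\phi$ decay exponentially. A convolution of integrable log-concave functions is log-concave (Prékopa, 1973), so $g=\dot\phi/\phi$ is nonincreasing. It is not constant, because $\phi(0)=0$.

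Let
$$G(t)=\mathrm E\,e^{-tZ_T}=\prod_{j\notin T}(1-p_j+p_je^{-w_jt}).$$
Then $\mathrm E\,K(Z_T)=\int\phi G$, and integration by parts gives $\mathrm E[Z_TK(Z_T)]=-\int\phi\dot G=\int\dot\phi G$. So $\zeta$ is the mean of $g$ under the probability density $\pi\propto\phi G$.

We have $\partial G/\partial p_j=-h_jG$, where
$$h_j(t)=\frac{1-e^{-w_jt}}{1-p_j(1-e^{-w_jt})}$$
is strictly increasing and satisfies $0\le h_jG\le1$. Therefore
$$\frac{\partial\zeta}{\partial p_j}=-\mathrm{Cov}_\pi(g,h_j)=\iint_{t<t'}\big(g(t)-g(t')\big)\big(h_j(t')-h_j(t)\big)\,\pi(t)\pi(t')\,dt\,dt'>0.\tag{7}$$
∎

**Proof of Lemma 4.2.** Let $A=\{i:p_i>p_i'\}$. We couple the two models. Draw independent uniform variables $V_i$ on $[0,1]$, and set $C=\{i:V_i\le p_i\}$ and $C'=\{i:V_i\le p_i'\}$. Give each item an independent exponential clock of rate $w_i$. In each model, rank the considered items in the order in which their clocks ring.

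Let $\mathcal E$ be the event that $|C|\ge k$ and the top $k$ items of $C$ all lie in $A$. Equivalently, $k$ clocks in $C\cap A$ ring before any clock in $C\setminus A$. Define $\mathcal E'$ likewise from $C'$. Since $C'\cap A\subseteq C\cap A$ and $C'\setminus A\supseteq C\setminus A$, we have $\mathcal E'\subseteq\mathcal E$. If $R$ is the set of rankings contained in $A$, then $z\le z'$ gives
$$\Pr(\mathcal E\setminus\mathcal E')=zP(R)-z'P'(R)\le z\big(P(R)-P'(R)\big)\le d(P,P').\tag{8}$$
Here $d(P,P')=0$. But with positive probability, $A\subseteq C\setminus C'$ and all clocks in $A$ ring before all other clocks. If $|A|\ge k$, this event lies in $\mathcal E\setminus\mathcal E'$, a contradiction. ∎

**Proof of Theorem 4.3.**

*Unequal utilities, $2\le k\le n-1$.* Suppose $P=P'$. By symmetry, assume $z\le z'$. By Lemma 4.2, some set of exactly $k-1\ge1$ items contains every $i$ with $p_i>p_i'$. Add one item to obtain a $k$-set $T$ containing items $a,b$ with $w_a\ne w_b$. Let $r$ be a ranking of $T$ that ends in $a,b$.

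By (4), $\zeta=\zeta'$. Since $p_j\le p_j'$ for all $j\notin T$, strict monotonicity forces $p_j=p_j'$ for all $j\notin T$.

Now take any $i\in T$ and any $j\notin T$, and let $r^*$ be $r$ with $i$ replaced by $j$. By (2),
$$\frac{P(r^*)}{P(r)}=q_i\cdot\frac{p_j\,\mathrm E\,\psi_{r^*}(Z_{T\cup\{j\}})}{\mathrm E\,\psi_r(Z_T)}+\frac{p_j\,\mathrm E\,\psi_{r^*}(Z_{T\cup\{j\}}+w_i)}{\mathrm E\,\psi_r(Z_T)}.\tag{9}$$
Both fractions on the right are positive and involve only consideration probabilities outside $T$. Hence $q_i=q_i'$, and so $p=p'$.

*The cases $k=n$ and $k=1$.* If $k=n$, then $P$ does not depend on $p$.

If $k=1$, then $Q(i)=p_if_i(p)$, where $f_i(p)=\mathrm E[w_i/(w_i+Z_{\{i\}})]$ is positive, continuous and nonincreasing on $[0,1]^n$. The map $p'\mapsto\big(Q(i)/(2f_i(p'))\big)_i$ thus sends the box $\prod_i[0,p_i]$ continuously into $\prod_i(0,p_i/2]$. By Brouwer's theorem it has a fixed point $p'$. This point satisfies $p'\ne p$ and $Q'=Q/2$, so $P'=P$.

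*Equal utilities, $2\le k\le n-1$.* Scale all weights to $1$. Put $\theta_j=1/p_j=1+q_j$ and $G_S(y)=\prod_{j\in S}(\theta_j-y)$. The beta integral gives $\psi_r(Z)=\frac1{(k-1)!}\int_0^1y^{k-1}(1-y)^Zdy$. By (3), a ranking whose set of *omitted* items is $J$ has probability proportional to
$$\int_0^1y^{k-1}G_J(y)\,dy.\tag{10}$$

If $k=n-1$, then (10) for $J=\{j\}$ is proportional to $q_j+1/n$. So $q_j'=2q_j+1/n$ gives the same distribution.

Suppose next that $n-1$ items share a consideration probability, say $\theta_2=\dots=\theta_n=\theta$. Let $m(\theta)\in(0,1)$ be the mean of the density on $[0,1]$ proportional to $y^{k-1}(\theta-y)^{n-k-1}$. Expression (10) takes one value when $1\in J$ and one when $1\notin J$. So $P$ is determined by their ratio,
$$\rho=\frac{\theta_1-m(\theta)}{\theta-m(\theta)}>0.$$
For every large $\theta'$, the value $\theta_1'=m(\theta')+\rho\,(\theta'-m(\theta'))$ is at least $1$ and gives the same ratio. Thus $p$ is not identified.

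Finally, suppose that condition 2 holds and that $P=P'$. Given any three items, choose a set $S$ of $n-k-1$ other items. For $j\notin S$, the probability of omitting exactly $S\cup\{j\}$ is a strictly increasing affine function of $\theta_j$, by (10). The same is true of $\theta_j'$. So $\theta$ and $\theta'$ are related by a strictly increasing affine map on every triple. Using the triples through one fixed pair with distinct $\theta$-values, we obtain a single such map $L$ with $\theta_j=L(\theta_j')$ for all $j$.

Let $y_0=L(0)$ and $y_1=L(1)$, so that $y_0<y_1\le\min_j\theta_j$. Change variables by $L$ in the primed version of (10). We find a constant $\nu>0$ such that
$$\Delta(y)=y^{k-1}\mathbf 1_{[0,1]}(y)-\big(\nu(y-y_0)\big)^{k-1}\mathbf 1_{[y_0,y_1]}(y)$$
satisfies $\int\Delta\,G_J=0$ whenever $|J|=n-k$.

Label the items so that $\theta_1\le\dots\le\theta_n$. Condition 2 gives $n\ge4$, $\theta_1<\theta_{n-1}$ and $\theta_2<\theta_n$. Hence the four products $(\theta_a-y)(\theta_b-y)$ with $a\in\{1,n-1\}$ and $b\in\{2,n\}$ span the polynomials of degree at most $2$. Choose a set $S$ of $n-k-2$ items avoiding these four items. Then $\int\Delta\,G_S\,f=0$ for every polynomial $f$ of degree at most $2$. Also, $G_S(y)>0$ for $y<\max(1,y_1)$.

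The function $\Delta$ changes sign at most twice. Below $\min(1,y_1)$ it has the sign of $y_+-\nu(y-y_0)_+$, which changes sign at most once. Above $\min(1,y_1)$, at most one of its two terms is present. So some nonzero $f$ of degree at most $2$ has $f\Delta\ge0$ almost everywhere. It follows that $\Delta=0$ almost everywhere. Thus $[y_0,y_1]=[0,1]$, the map $L$ is the identity, and $p=p'$. ∎

### A.2 Stability

**Proof of Theorem 4.4.** Let $\epsilon=d(P,P')$. Write $\lesssim$ for inequality up to a factor $M^{O(k)}$, with an absolute implied constant. Note that $M\ge3$. Each value of $\psi_r$ below lies in $[(n\kappa)^{-k},1]$, so by (2) every ranking has probability at least $M^{-k}$. In particular, any ratio of two ranking probabilities differs between the two models by $\lesssim\epsilon$.

*Step 1: derivatives of $\zeta$.* We claim that $1\lesssim\partial\zeta/\partial p_j\lesssim1$ throughout $[\beta,1]^n$, for $j\notin T$. The upper bound holds because the numerator and denominator of $\zeta$ are affine in $p_j$, while $(n\kappa)^{-k-1}\le K(Z_T)\le1$ and $Z_T\le n\kappa$.

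For the lower bound, use (7). Writing the convolution as an integral over a simplex gives $\phi(t)=\frac{t^k}{k!}\mathrm E\,e^{-tY}$, where $Y\in[0,k\kappa]$ is a uniformly random convex combination of $s_0,\dots,s_k$. Since $\int\phi G\le1$, it follows that
$$\frac kt-k\kappa\le g(t)\le\frac kt,\qquad \pi(t)\ge\frac{t^k}{k!}e^{-n\kappa t}.$$
Put $\tau=1/(4n\kappa)$. For $t\in(0,\tau]$ and $t'\in[2\tau,3\tau]$,
$$g(t)-g(t')\ge\frac k{2\tau}-k\kappa\ge1,\qquad h_j(t')-h_j(t)\ge e^{-w_jt}-e^{-w_jt'}\ge\frac\tau e.$$
Each of the two intervals has $\pi$-mass at least $\tau^{k+1}/(e\,(k+1)!)\gtrsim1$. The integrand in (7) is nonnegative, so the claim follows.

*Step 2: choosing $T$.* After possibly exchanging the two models, we find a $k$-set $T$ and items $a,b\in T$ such that
$$|w_a-w_b|\ge\gamma/2\qquad\text{and}\qquad p_j-p_j'\le M^{k+1}\epsilon\quad\text{for all }j\notin T.\tag{11}$$
Every weight is at distance at least $\gamma/2$ from some other weight. So any set of fewer than $k$ items extends to a $k$-set with the first property.

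Assume $z\le z'$, and let $A=\{i:p_i>p_i'\}$. If $|A|<k$, take $T\supseteq A$. If $A=\mathcal U$, exchange the models, after which the second property holds for every $T$.

Otherwise $k\le|A|<n$. Take any $i\in A$, a set $B\subseteq A\setminus\{i\}$ of size $k-1$, and an item $j\notin A$. In the coupling of Lemma 4.2, consider the event that

- $i\in C\setminus C'$ and $B\cup\{j\}\subseteq C\cap C'$, and
- among all $n$ clocks, those of $B\cup\{i\}$ ring first and that of $j$ rings next.

This event lies in $\mathcal E\setminus\mathcal E'$ and has probability at least $(p_i-p_i')M^{-k-1}$. By (8), $p_i-p_i'\le M^{k+1}\epsilon$. So again the second property holds for every $T$.

*Step 3: bounding the differences.* Let $r$ rank $T$ and end in $a,b$. The ratio (4) equals $1+(w_a-w_b)/(\zeta+w_b)$, and $\zeta+w_b\le n\kappa$. Hence $|\zeta-\zeta'|\lesssim\epsilon/\gamma$.

By Step 1 and the mean value theorem, $\zeta'-\zeta=\sum_{j\notin T}c_j(p_j'-p_j)$ with $1\lesssim c_j\lesssim1$. By (11), the negative terms have total size $\lesssim\epsilon$. Therefore $|p_j-p_j'|\lesssim\epsilon/\gamma$ for all $j\notin T$.

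The two fractions on the right of (9) are $\gtrsim1$, and their partial derivatives in $p$ have size $\lesssim1$. Since $q_i,q_i'\le1/\beta$, equation (9) now gives $|p_i-p_i'|\le|q_i-q_i'|\lesssim\epsilon/\gamma$ for $i\in T$.

*Step 4: sampling.* Let $\hat P$ be the empirical distribution of $N$ rankings. Hoeffding's inequality and a union bound give $d(\hat P,P)\le n^k\sqrt{\log(2n^k/\delta)/(2N)}$ with probability at least $1-\delta$. Choose $p'\in[\beta,1]^n$ minimizing $d(P',\hat P)$. Then $d(P,P')\le2d(\hat P,P)$, and the sample bound follows. ∎

### A.3 Identification with unknown utilities

**Proof of Theorem 5.1.** Let $s=w_a+w_b+w_c+w_d$. By (1), the functions $\psi_r(Z)$ for the endings $abcd$, $abdc$, $bacd$, $badc$ are a common positive function of $Z$ times, respectively,
$$(Z+w_c)(Z+s-w_b),\quad(Z+w_d)(Z+s-w_b),\quad(Z+w_c)(Z+s-w_a),\quad(Z+w_d)(Z+s-w_a).$$
The four probabilities are therefore the integrals of these quadratics against a single nonzero positive measure on $[0,\infty)$. The combinations defining $D$ and the numerators of $x$ and $y$ have integrands
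$$(w_a-w_b)(w_c-w_d),\qquad(w_a-w_b)(2Z+w_c+w_d),\qquad(w_c-w_d)(2Z+w_c+w_d+s).$$
So $D\ne0$. Applying the same reasoning to the exchanged pairs, we get numbers $m,\bar m>0$ with
$$x=\frac m{w_c-w_d},\quad y=\frac{m+s}{w_a-w_b},\quad\bar x=\frac{\bar m}{w_a-w_b},\quad\bar y=\frac{\bar m+s}{w_c-w_d}.$$
Thus
$$x+\bar y=\frac{m+\bar m+s}{w_c-w_d},\qquad y\bar y-x\bar x=\frac{s\,(m+\bar m+s)}{(w_a-w_b)(w_c-w_d)},$$
which proves (5).

If $r$ ends in $a,b$, then $\psi_r(Z)-\psi_{\tilde r}(Z)$ has the sign of $w_a-w_b$ for every $Z\ge0$. So the data determine the order of the weights, including ties. (This is the observation Aoki-Sherwood et al. use to compare utilities.)

Call a set of four items *good* if no three of them are tied. Label a good set so that $w_1\ge w_2\ge w_3\ge w_4$, and normalize these four weights to sum to $1$. Then $w_1>w_3$ and $w_2>w_4$, so (5) determines $w_1-w_3$ and $w_2-w_4$. The difference $w_2-w_3$ is either known to be zero, or is given by (5) applied to the pairs $(2,3)$ and $(1,4)$. Three independent differences and the sum determine the four weights. So all weight ratios within a good set are determined.

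If no $n-1$ items are tied, the two heaviest and the two lightest items form a good set. Any other item either ties with a member of this set, or can replace any one member to form another good set. This determines $w$ up to scale. The final assertion of the theorem follows from Theorem 4.3. ∎

For top-2 rankings we need a lemma. Let $\Omega$ be the $2n$-dimensional space of triples $\omega=(\lambda,w,q)$ with positive entries, where $\lambda$ is a scalar and $w$ is taken up to scale. Let $\Phi(\omega)$ be the vector $\lambda F$, and write $\Phi_{ab}$ for its coordinate at the ranking $ab$. Let $\Phi^i$ consist of the $2n-2$ coordinates whose ranking contains $i$. By (3), $\Phi$ is affine in $q_i$, and $\Phi^i$ does not depend on $q_i$.

**Lemma A.1.** *Let $k=2$, $n\ge4$ and $i\in\mathcal U$. For all $\omega\in\Omega$ outside the zero set of a nonzero polynomial:*

1. *the differentials of $\Phi$ and $\Phi^i$ have ranks $2n$ and $2n-2$;*
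2. *no neighborhood of $\omega$ in the level surface of $\Phi^i$ is mapped by $\Phi$ into an affine space of dimension $3$.*

**Proof.** Take $i=1$ and $w_1=1$. We compute at a boundary point where only three items are ever considered, and then use rationality.

*Coordinates.* For $j\ge4$, replace $q_j$ by $x_j=1/q_j$. Replace $\lambda$ by $\mu=\lambda\prod_{j\ge4}q_j$. Then $\Phi_{ab}$ is polynomial in $x$, and it is divisible by $x_j$ when $j\ge4$ belongs to $\{a,b\}$. Moreover $\Phi_{1j}/x_j$ is positive at $x=0$.

Let $\Psi$ consist of $\Phi_{13}$ and $\Phi_{31}$, together with $\Phi_{1j}$ and $\Phi_{j1}/\Phi_{1j}$ for each $j\notin\{1,3\}$. On $\Omega$, the maps $\Psi$ and $\Phi^1$ have the same level sets and the same rank. Let
$$H=\big(\Phi_{23},\ \Phi_{32},\ \Phi_{24}/\Phi_{14},\ \Phi_{34}/\Phi_{14}\big).$$
Both $\Psi$ and $H$ are rational, and both are regular at $x=0$. On each level set of $\Psi$ in $\Omega$, the value $\Phi_{14}$ is constant, so $H$ is a linear function of $\Phi$ there.

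Choose a base point with $x=0$, with $w_j=1$ for $j\ne3$, and with positive $w_3,\mu,q_1,q_2,q_3$ satisfying $w_3\ne1$ and $q_1\ne q_2$. Write $v=w_3$.

*The level surface through the base point.* By (4), $\Phi_{j1}/\Phi_{1j}=1+(w_j-1)/(\zeta+1)$. For $j\notin\{1,3\}$, its differential at the base point is thus a positive multiple of $dw_j$. For $j\ge4$, the differential of $\Phi_{1j}$ is a positive multiple of $dx_j$. On the slice where $x=0$ and $w_j=1$ for $j\ne3$, formula (3) gives
$$\frac{\Phi_{12}}\mu=\frac{q_3}2+\frac1{(v+1)(v+2)},\qquad\frac{\Phi_{13}}\mu=\frac{q_2}{v+1}+\frac v{(v+1)(v+2)},\qquad\frac{\Phi_{31}}\mu=\frac{vq_2}{v+1}+\frac v{2(v+2)}.$$
Solving these equations yields
$$\mu=\frac{2(v+1)(v+2)(v\Phi_{13}-\Phi_{31})}{v(v-1)},\quad q_2=\frac{(v+1)\Phi_{13}}\mu-\frac v{v+2},\quad q_3=\frac{2\Phi_{12}}\mu-\frac2{(v+1)(v+2)}.\tag{12}$$
Hence $(\Psi,v,q_1)$ is a local coordinate system at the base point. The level surface of $\Psi$ through that point lies in the slice and is given by (12). On it, $\Phi_{12},\Phi_{13},\Phi_{31}$ are positive constants, and $\Phi_{13}\ne\Phi_{31}$ by (4).

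Use $v$ and $t=\mu(q_1-q_2)/(v+1)$ as coordinates on this surface. Then (3) gives
$$H=\Big(\Phi_{13}+t,\ \ \Phi_{31}+vt,\ \ 1+t\,h(v),\ \ \frac{f_{34}}{f_{14}}\Big),\qquad h(v)=\frac{(v+1)\Phi_{12}}{\mu^2f_{14}},$$
where
$$f_{14}=\frac{q_2\Phi_{12}}\mu+\frac{q_3}6+\frac1{(v+2)(v+3)},\qquad f_{34}=\frac{vq_1q_2}{v+1}+\frac{v(q_1+q_2)}{2(v+2)}+\frac v{3(v+3)}.$$
Since $t\ne0$ at the base point, the Jacobian of $(\Psi,H_1,H_2)$ is nonzero there.

*The map $H$ satisfies no affine relation on this surface.* A relation $c_0+\sum_{\ell=1}^4c_\ell H_\ell=0$ near the base point is an identity of rational functions of $(v,t)$. We may therefore examine it at any values of these variables.

At $t=0$ we have $q_1=q_2$, and $H_1,H_2,H_3$ are constant. As $v\to\infty$, (12) gives $\mu\sim2\Phi_{13}v$, $q_2\to-\frac12$ and $q_3\to0$. So $f_{14}\to0$ while $f_{34}\to\frac1{12}$. Thus $H_4$ is not constant on $t=0$, and $c_4=0$.

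The coefficient of $t$ now gives $c_1+c_2v+c_3h(v)=0$. At $v=1$, the function $\mu$ has a simple pole, so $q_2,q_3\to-\frac13$ and $f_{14}\to\frac1{36}$. Thus $h$ has a zero of order exactly two at $v=1$, and it is not affine. Hence all the $c_\ell$ vanish.

*Passing to a general point.* Let $\partial_v,\partial_{q_1}$ be the last two coordinate vector fields of the system $(\Psi,v,q_1)$. They are tangent to the level sets of $\Psi$. By Cramer's rule, their coefficients are rational and regular at the base point.

Since $H$ is analytic and satisfies no affine relation on the surface above, some four of its iterated derivatives along these fields, of positive order, are linearly independent at the base point. Their determinant is therefore a nonzero rational function. So are the Jacobians of $(\Psi,v,q_1)$ and $(\Psi,H_1,H_2)$. Both assertions hold wherever these three functions are defined and nonzero. ∎

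**Proof of Theorem 5.2.** For $k\in\{1,n\}$, no parameter value is identified, by Theorem 4.3. For $4\le k\le n-1$, apply Theorem 5.1. Three cases remain.

*The case $k=3$, $n\ge4$.* Take a triple of items with total weight $s$. By (1),
$$\psi_{abc}(Z)-\psi_{cba}(Z)=\Gamma(Z)\,(w_a-w_c)(Z+w_b)(Z+s-w_b),\tag{13}$$
where
$$\Gamma(Z)=(2Z+s)\prod_{i\in\{a,b,c\}}\frac{w_i}{(Z+w_i)(Z+s-w_i)}$$
is positive and symmetric in the three items. We have $(Z+w_b)(Z+s-w_b)=Z(Z+s)+w_b(w_a+w_c)$. The sums of $w_b(w_a-w_c)$ and of $w_b^2(w_a^2-w_c^2)$ over cyclic shifts of $(a,b,c)$ both vanish. So every weight vector that can generate $P$ solves the following linear system in $v\in\mathbb R^n$:
$$\sum_{\text{cyclic}}v_b\,\big(P(abc)-P(cba)\big)=0\qquad\text{for every triple }\{a,b,c\}.\tag{14}$$

We show that the equations on items $1,2,3,4$ have rank $3$ for almost all parameters. Replace $P$ by $Q$, whose entries are rational in $w$ and polynomial in $p$. It suffices to find one point where a $3\times3$ minor is nonzero, and this point may have $p_j=0$ for $j>4$.

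Take $(w_1,\dots,w_4)=(2,3,1,1)$ and $q_3\ne q_4$. The triple $\{1,3,4\}$ gives $v_3=v_4$. The triples $\{1,2,3\}$ and $\{1,2,4\}$ then say that $(v_1,v_2,v_3)$ is orthogonal to $q_4L_0+L_1$ and to $q_3L_0+L_1$. Here $L_Z$ is the coefficient vector given by (13), so $L_0$ and $L_1$ are positive multiples of $(-16,9,5)$ and $(-30,16,12)$. These are independent, so the rank is $3$.

When $w_1\ne w_2$, the triple $\{1,2,j\}$ determines $v_j$ from $v_1$ and $v_2$, by (13). So for almost all parameters, (14) determines $w$ up to scale. Theorem 4.3 then determines $p$.

*The case $k=2$, $n\ge4$.* We use four standard facts (Bochnak et al., 1998; van den Dries, 1998):

- projections of semialgebraic sets are semialgebraic;
- a semialgebraic set of positive measure has nonempty interior;
- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a semialgebraic map on an open set is smooth on a dense open subset.

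Suppose the model is not generically identifiable. By these facts, there are an open box $O\subseteq\Omega$ and a smooth map $\sigma(\omega)=(\lambda',w',q')$ on $O$, with $\lambda',w'>0$ and $q'\ge0$, such that
$$\Phi\circ\sigma=\Phi\qquad\text{and}\qquad(w',q')\ne(w,q)\ \text{ throughout }O.$$
Shrink $O$ so that its weights are distinct and Lemma A.1 holds on it for every $i$. Since $\Phi$ has rank $2n$ on $O$, the chain rule shows that $\sigma$ is a local diffeomorphism.

Fix $i$. Let $X=\partial/\partial q_i$, and let $Y$ be the pullback of $\partial/\partial q_i'$ by $\sigma$. Both fields are tangent to the level surfaces of $\Phi^i$. Moreover, $\Phi$ maps each integral curve of either field into a straight line.

Suppose $X$ and $Y$ were independent at some point. The level surface through that point would then have a small coordinate square, on which $\Phi$ is injective, whose horizontal and vertical segments are integral curves of $X$ and $Y$. The images of two horizontal segments lie in an affine space of dimension at most $3$. The image of each vertical segment lies on a line that meets this space in two distinct points. So the image of the whole square lies in this space, contradicting Lemma A.1.

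Hence $X$ and $Y$ are everywhere parallel, for each $i$. This means that $\lambda'$ and $w'$ do not depend on $q$, and that $q_j'$ does not depend on $q_i$ for $i\ne j$. Now apply $\prod_{j\notin\{a,b\}}\partial/\partial q_j$ to the identity $\Phi_{ab}=\Phi_{ab}\circ\sigma$. Only the term $C=\{a,b\}$ of (3) survives, giving
$$\lambda\,\frac{w_a}{w_a+w_b}=\lambda'\,\frac{w_a'}{w_a'+w_b'}\prod_{j\notin\{a,b\}}\frac{\partial q_j'}{\partial q_j}.$$
Dividing by the same identity for the ranking $ba$ gives $w_a/w_b=w_a'/w_b'$. So the weights agree up to scale, and Theorem 4.3 gives $q=q'$. This is a contradiction.

*The case $(n,k)=(3,2)$.* Let $W=w_1+w_2+w_3$ and $\Lambda=W\prod_{i<j}(w_i+w_j)/(w_1w_2w_3)$. For $\{a,b,c\}=\{1,2,3\}$, formula (3) gives
$$\Lambda F(ab)=w_b+\rho_cw_a,\qquad\text{where}\quad\rho_c=\frac W{w_c}+\frac{\Lambda q_c}{w_a+w_b}.$$
The models with $q>0$ thus correspond to the points $(w,\rho)\in\mathbb R^6$ with $w>0$ and $\rho_c>W/w_c$ for each $c$. The two models in (6) have $\rho=(11,9,7)$ and $\rho'=(6,5,4)$. Both give $\Lambda F=(17,23,22,38,37,47)$.

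The map $(w,\rho)\mapsto\Lambda F$ is nonsingular at the first of these points. Indeed, eliminating $d\rho_c$ shows that a vector in the kernel of its differential satisfies $(\rho_cw_b-w_a)\,dw_a=(\rho_cw_a-w_b)\,dw_b$. These equations read
$$19\,dw_1=11\,dw_2,\qquad34\,dw_1=14\,dw_3,\qquad41\,dw_2=29\,dw_3.$$
Since $41\cdot19\cdot14\ne29\cdot34\cdot11$, they force $dw=0$, and then $d\rho=0$.

The image of a small neighborhood of the first point is therefore open. So every model sufficiently close to the second model in (6) has the same distribution as some model close to the first. This is an open set of non-identified parameters. ∎
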